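# A Short Proof of the Complexity Bounds of HALLaR for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Monteiro, Sujanani, and Cifuentes on HALLaR, their low-rank augmented Lagrangian (AL) method for semidefinite programs with bounded trace. The theorem bounds the numbers of multiplier updates, eigenvector computations, and calls to an accelerated gradient subroutine. The proof evaluates the stopping inequality of each AL subproblem at two points. At an optimal solution, it shows that the multipliers approach a dual solution monotonically until the last iteration. At the next iterate, it makes the decreases achieved in all the subproblems telescope. The resulting bounds hold for every starting point and imply the original ones with their stated constants.

## 1 Introduction

Large semidefinite programs (SDPs) are often solved by storing a thin factor $U$ of the variable $X=UU^T$, following Burer and Monteiro [4]. The HALLaR method of Monteiro, Sujanani, and Cifuentes [11] works in this way and has a global complexity guarantee. It applies to the pair

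$$\min\{C\bullet X:\ \mathcal AX=b,\ X\in\Delta^n\},\tag{P}$$

$$\max\{-b^Tp-\theta:\ C+\mathcal A^*p+\theta I\succeq0,\ \theta\ge0\},\tag{D}$$

with data $C\in\mathbb S^n$, $b\in\mathbb R^m$, and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$. Here $\Delta^n:=\{X\succeq0:\operatorname{tr}X\le1\}$. This paper gives a simpler proof of that guarantee, [11, Theorem 3.2], for the unmodified algorithm.

**Outline of HALLaR.** Iteration $t$ approximately minimizes $\mathcal L_\beta(\cdot\,;p_{t-1})$ over $\Delta^n$, where

$$\mathcal L_\beta(X;p):=C\bullet X+\langle p,\mathcal AX-b\rangle+\frac\beta2\|\mathcal AX-b\|^2.\tag{1}$$

It starts from $X_{t-1}$, obtains $X_t$, and sets $p_t=p_{t-1}+\beta(\mathcal AX_t-b)$. The minimization is done by the hybrid low-rank (HLR) method, which alternates Frank-Wolfe (FW) steps with a proximal point method on the factor, called ADAP-AIPP. The latter in turn calls an accelerated gradient method, ADAP-FISTA.

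**Outline of the proof.** The proof in [11] passes through more than twenty auxiliary results and five appendices, and it imports the analysis of ADAP-FISTA from [14]. The proof below uses one proposition for each of the three subroutines and imports nothing. Its starting point is that the stopping test of HLR, with tolerance $\bar\epsilon$, reads

$$(C+\mathcal A^*p_t)\bullet(X_t-X)\le\bar\epsilon\qquad\forall X\in\Delta^n.\tag{2}$$

There are four simplifications.

1. Inequality (2) controls the whole linear part of the *next* subproblem. Only the penalty term can decrease by more than $\bar\epsilon$ there, and its decreases telescope. This replaces the upper and lower bounds on the AL function and the summability of the residuals in [11, Lemmas 3.5 and 3.6].
2. In every iteration but the last, the residual is large enough to absorb the error $\bar\epsilon$. One inequality then bounds both the number of iterations and the multipliers, with no accumulated error.
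3. A single integral counts the FW steps. No convergence rate for function values and no bound on the initial gap of a subproblem are needed.
4. Only the lower curvature of the factorized function affects the counts, and it follows in one line from convexity in $X$. No Lipschitz constant of its gradient has to be computed or tracked.

**Related works.** We know of no earlier proof of the theorem other than the one in [11], from which we keep the descent estimate for an accepted proximal step and the one-step multiplier estimate. The latter goes back to Rockafellar [12], and absorbing an error into the step length is the idea behind relative error criteria such as that of [13]. The closest use of (2) that we know is by Liu, Liu, and Ma [10, Lemma 3.1], who derive from it an ascent inequality for the dual function. Aguirre, Monteiro, and Sujanani [1] extend the layered analysis of [11] to a variant with increasing penalties and no trace bound. Their FW count, like ours, does not depend on the suboptimality of the warm start.

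The tools used for the subroutines are also known. Bounds of order $1/\epsilon$ for the FW gap appear in [7, 10], and a count of the same form as ours is given for another SDP method in [9, Theorem 2.2]. That one FW step removes the dependence on the initial point is standard [3]. Counting steps by integrating the reciprocal of the progress is a device of Karp, Upfal, and Wigderson [8]. The lower curvature estimate is an instance of the weak convexity of convex functions composed with smooth maps [5]. Proposition A.1 reproves the part of [14] that we need, using the momentum formula and the potential argument familiar from FISTA [2].

**Structure of the paper.** Section 2 counts the work in one AL subproblem. Section 3 states and proves the main result, Theorem 3.1, and recovers [11, Theorem 3.2] as Corollary 3.2. Appendix A treats ADAP-FISTA. Appendix B contains two complements that the proof does not use.

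### 1.1 Basic Definitions and Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\mathcal A\|$ for the operator norm. On the space $\mathbb S^n$ of symmetric matrices the inner product is written $\bullet$. Let $B_r:=\{U\in\mathbb R^{n\times s}:\|U\|\le r\}$, where $s$ is the current number of columns. Thus $U\in B_1$ exactly when $UU^T\in\Delta^n$. The linearization of a function $\psi$ at $x$ is $\ell_\psi(u;x):=\psi(x)+\langle\nabla\psi(x),u-x\rangle$. The parameters $\sigma\in(0,1/2)$ and $\chi\in(0,1)$ are fixed throughout, and $C_\sigma:=2(1-\sigma)^2/(1-2\sigma)$.

For $G\in\mathbb S^n$, let $\theta(G):=\max\{-\lambda_{\min}(G),0\}$. Let $y(G)$ be a unit eigenvector for $\lambda_{\min}(G)$ if $\theta(G)>0$, and let $y(G)=0$ otherwise. Since $G+\theta(G)I\succeq0$, every $X\in\Delta^n$ satisfies $G\bullet X\ge-\theta(G)=G\bullet y(G)y(G)^T$. Hence

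$$\operatorname{gap}(G,Z):=G\bullet Z+\theta(G)=G\bullet\big(Z-y(G)y(G)^T\big)=\max_{X\in\Delta^n}G\bullet(Z-X).\tag{3}$$

Finally, any $X,Z\in\Delta^n$ have norm at most $1$ and satisfy $X\bullet Z\ge0$, so $\|X-Z\|^2\le2$.

## 2 Hybrid Low-Rank Method

This section deals with a single AL subproblem. Subsection 2.1 records its curvature, and Subsections 2.2 and 2.3 analyze ADAP-AIPP and HLR.

### 2.1 Problem of Interest

Fix $p\in\mathbb R^m$, tolerances $\bar\epsilon,\bar\rho>0$, and an initial stepsize $\lambda_0>0$. The subproblem is to minimize $g:=\mathcal L_\beta(\cdot\,;p)$ over $\Delta^n$. The function $g$ is convex, and its gradient

$$\nabla g(Z)=C+\mathcal A^*\big(p+\beta(\mathcal AZ-b)\big)\tag{4}$$

is Lipschitz with constant $L_g:=\beta\|\mathcal A\|^2$. Let $\Gamma$ be any number such that

$$\Gamma\ge\|C\|+\|\mathcal A\|\big(9\beta\|\mathcal A\|+\|p\|+\beta\|b\|\big),\tag{5}$$

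and put $\Lambda:=\max\{8\Gamma,1/\lambda_0\}$ and $\tilde g(U):=g(UU^T)$.

If $U\in B_3$, then $\|UU^T\|\le9$, so $G:=\nabla g(UU^T)$ satisfies $\|G\|\le\Gamma$. The convexity of $g$ therefore gives, for every $D$,

$$\tilde g(U+D)\ge\tilde g(U)+G\bullet(UD^T+DU^T+DD^T)\ge\ell_{\tilde g}(U+D;U)-\Gamma\|D\|^2.\tag{6}$$

### 2.2 The ADAP-AIPP Method

ADAP-FISTA, stated in Appendix A, takes an input $(\psi,x_0,\mu,L_0)$. It either reports failure or returns a triple $(y,v,L)$ with $y\in B_1$, $L\ge L_0$, and $\|v\|\le\sigma\|y-x_0\|$.

---

**ADAP-AIPP Method**

**Input:** $\underline W\in B_1$.

**0.** Let $W_0=\underline W$, $\lambda=\lambda_0$, $\bar M_0=1$, and $j=1$.

**1.** Run ADAP-FISTA with $\psi=\lambda\tilde g+\frac12\|\cdot-W_{j-1}\|^2$, $x_0=W_{j-1}$, $\mu=1/2$, and any $L_0\in[1,\bar M_{j-1}]$.

**2.** *Accept* the call if it returns a triple $(W,V,L)$ with

$$\psi(W_{j-1})-\psi(W)\ge\langle V,W_{j-1}-W\rangle.\tag{7}$$

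Otherwise *reject* it, halve $\lambda$, and return to step 1.

**3.** Let $W_j=W$, $\bar M_j=L$, and $R_j=(V+W_{j-1}-W_j)/\lambda$. If $\|R_j\|\le\bar\rho$, output $\overline W=W_j$. Otherwise increase $j$ by one and return to step 1.

---

**Proposition 2.1.** *ADAP-AIPP stops with $\tilde g(\overline W)\le\tilde g(\underline W)$, and its number of ADAP-FISTA calls is at most*

$$1+\log_2(\lambda_0\Lambda)+\frac{C_\sigma\Lambda}{\bar\rho^2}\big[\tilde g(\underline W)-\tilde g(\overline W)\big].$$

*Proof.* Every call ends, by Proposition A.1(a). If $4\lambda\Gamma\le1$, then (6) gives $\psi(u)\ge\ell_\psi(u;x)+\frac14\|u-x\|^2$ for $x\in B_3$ and all $u$, so the call is accepted by Proposition A.1(b). Thus $\lambda$ is halved only when $4\lambda\Gamma>1$. It follows that $\lambda\ge1/\Lambda$ throughout, and that at most $\log_2(\lambda_0\Lambda)$ calls are rejected.

For an accepted call, put $D=W_{j-1}-W_j$, so that $\lambda R_j=V+D$. From $\|V\|\le\sigma\|D\|\le\sigma(\|\lambda R_j\|+\|V\|)$ we get $\|V\|\le\frac{\sigma}{1-\sigma}\|\lambda R_j\|$. By (7),

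$$\tilde g(W_{j-1})-\tilde g(W_j)\ge\frac{\|D\|^2+2\langle V,D\rangle}{2\lambda}=\frac{\|\lambda R_j\|^2-\|V\|^2}{2\lambda}\ge\frac{\lambda\|R_j\|^2}{C_\sigma}.$$

So no accepted call increases $\tilde g$, and each one that does not stop the method decreases $\tilde g$ by at least $\bar\rho^2/(C_\sigma\Lambda)$. Since $\tilde g$ is bounded on $B_1$, the method stops and the count follows. ∎

### 2.3 HLR Method

Each iteration of the next method makes one minimum eigenvector (MEV) computation.

---

**HLR Method**

**Input:** $\tilde Y_0\in B_1$. For $k=1,2,\dots$:

**1.** Run ADAP-AIPP from $\tilde Y_{k-1}$. Call its output $Y_k$, and write $Z_k=Y_kY_k^T$.

**2.** Let $\epsilon_k=\operatorname{gap}(\nabla g(Z_k),Z_k)$ and $y_k=y(\nabla g(Z_k))$. If $\epsilon_k\le\bar\epsilon$, output $Y_k$.

**3.** Let $\alpha_k$ minimize $g\big((1-\alpha)Z_k+\alpha y_ky_k^T\big)$ over $\alpha\in[0,1]$. Let $\tilde Y_k=y_k$ if $\alpha_k=1$, and $\tilde Y_k=[\sqrt{1-\alpha_k}\,Y_k,\ \sqrt{\alpha_k}\,y_k]$ otherwise.

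---

**Proposition 2.2.** *HLR stops at an iteration $K\le2+8L_g/\bar\epsilon$, and its number of ADAP-FISTA calls is at most*

$$K\big(1+\log_2(\lambda_0\Lambda)\big)+\frac{C_\sigma\Lambda}{\bar\rho^2}\big[\tilde g(\tilde Y_0)-\tilde g(Y_K)\big].$$

*Proof.* Let $h_k=g(Z_k)-\min_{\Delta^n}g$. Convexity and (3) give $0\le h_k\le\epsilon_k$. Suppose that iteration $k$ does not stop. Proposition 2.1 gives $g(Z_{k+1})\le\tilde g(\tilde Y_k)$. Hence the choice of $\alpha_k$, relation (3), and $\|Z_k-y_ky_k^T\|^2\le2$ imply

$$h_{k+1}\le h_k-\alpha\epsilon_k+\alpha^2L_g\qquad\forall\alpha\in[0,1].\tag{8}$$

Taking $\alpha=1$ shows that $h_{k+1}\le L_g$ and $\epsilon_k\le h_k+L_g$. So every iteration $k\ge2$ that does not stop has $\bar\epsilon<\epsilon_k\le2L_g$. For such $k$ we may take $\alpha=\epsilon_k/(2L_g)$ in (8). As $\epsilon_k\ge\max\{h_k,\bar\epsilon\}$, this gives

$$1\le4L_g\,\frac{h_k-h_{k+1}}{\epsilon_k^2}\le4L_g\int_{h_{k+1}}^{h_k}\frac{dh}{\max\{h,\bar\epsilon\}^2}.$$

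These intervals of integration do not overlap, and the integral over $[0,\infty)$ equals $2/\bar\epsilon$. There are therefore at most $8L_g/\bar\epsilon$ such iterations, which proves the bound on $K$.

For the second claim, sum the bound of Proposition 2.1 over $k=1,\dots,K$ and use $\tilde g(\tilde Y_k)\le\tilde g(Y_k)$ for $k<K$. ∎

## 3 HALLaR

Subsection 3.1 states the method and its complexity, and Subsection 3.2 gives the proof. As in [11], we assume that (P) and (D) have optimal solutions $X_*$ and $(p_*,\theta_*)$ with equal values. Thus $X_*\in\Delta^n$, $\mathcal AX_*=b$, and

$$S_*:=C+\mathcal A^*p_*+\theta_*I\succeq0,\qquad\theta_*\ge0,\qquad S_*\bullet X_*=\theta_*(1-\operatorname{tr}X_*)=0.\tag{9}$$

A triple $(\bar X,\bar p,\bar\theta)\in\Delta^n\times\mathbb R^m\times\mathbb R_+$ is an *$(\epsilon_{\rm p},\epsilon_{\rm c})$-solution* if

$$\|\mathcal A\bar X-b\|\le\epsilon_{\rm p},\qquad\bar S:=C+\mathcal A^*\bar p+\bar\theta I\succeq0,\qquad\bar S\bullet\bar X+\bar\theta(1-\operatorname{tr}\bar X)\le\epsilon_{\rm c}.\tag{10}$$

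### 3.1 Description of HALLaR and Main Theorem

We write $X_t:=U_tU_t^T$ and $r_t:=\mathcal AX_t-b$ for $t\ge0$.

---

**HALLaR Method**

**Input:** $U_0\in B_1$, $p_0\in\mathbb R^m$, and positive numbers $\epsilon_{\rm p},\epsilon_{\rm c},\beta,\bar\rho,\lambda_0$.

Let $\bar\epsilon=\min\{\epsilon_{\rm c},\beta\epsilon_{\rm p}^2/6\}$. For $t=1,2,\dots$:

**1.** Run HLR on $g=\mathcal L_\beta(\cdot\,;p_{t-1})$ from $U_{t-1}$, and call its output $U_t$.

**2.** Let $p_t=p_{t-1}+\beta r_t$.

**3.** If $\|r_t\|\le\epsilon_{\rm p}$, let $T=t$ and output $\big(X_T,\,p_T,\,\theta(C+\mathcal A^*p_T)\big)$.

---

The starting point enters the bounds through $r_0$, $d_0:=\|p_0-p_*\|$, and $\eta_0:=\operatorname{gap}(C+\mathcal A^*p_0,X_0)$. From now on, let

$$F:=\eta_0+\frac\beta2\|r_0\|^2+\frac{d_0^2}{4\beta},\qquad\Gamma:=\|C\|+\|\mathcal A\|\big(9\beta\|\mathcal A\|+\|p_*\|+d_0+\beta\|b\|\big).\tag{11}$$

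As before, $\Lambda=\max\{8\Gamma,1/\lambda_0\}$ and $L_g=\beta\|\mathcal A\|^2$.

**Theorem 3.1.** *For every starting pair $(U_0,p_0)$:*

*(a) HALLaR outputs an $(\epsilon_{\rm p},\epsilon_{\rm c})$-solution at an iteration*

$$T\le\max\left\{1,\left\lceil\frac{3d_0^2}{2\beta^2\epsilon_{\rm p}^2}\right\rceil\right\};$$

*(b) its total number $N$ of HLR iterations, and hence of MEV computations, satisfies $N\le T(2+8L_g/\bar\epsilon)$, and its total number of ADAP-FISTA calls is at most*

$$N\big(1+\log_2(\lambda_0\Lambda)\big)+\frac{C_\sigma\Lambda F}{\bar\rho^2}.$$

The theorem of [11] is expressed through the constants

$$\begin{aligned}
\bar{\mathcal F}_\beta&:=\frac\beta2\|r_0\|^2+\frac{5\|p_*\|^2+\|p_*\|\sqrt{3\|p_*\|^2+2\beta\bar\epsilon}}{\beta}+3\bar\epsilon,\\
\bar{\mathcal G}_\beta&:=\|C\|+\|\mathcal A\|\Big(9\beta\|\mathcal A\|+\sqrt{4\|p_*\|^2+2\beta\bar\epsilon}+\beta\|b\|\Big),\\
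\bar\Lambda&:=\max\{8\bar{\mathcal G}_\beta+144L_g,\ 1/\lambda_0\},\qquad\bar\kappa_\beta:=\lceil\log_2(\lambda_0\bar\Lambda)\rceil,\\
\mathcal J&:=\left\lceil\frac{3\|p_*\|^2}{\beta^2\epsilon_{\rm p}^2}\right\rceil,\qquad\bar{\mathcal P}_\beta:=\left\lceil1+\frac{4\max\big\{\bar{\mathcal F}_\beta,\ (4L_g\bar{\mathcal F}_\beta)^{1/2},\ 4L_g\big\}}{\bar\epsilon}\right\rceil.
\end{aligned}$$

Since one iteration is always performed, $\mathcal J$ must be read as $1$ when $p_*=0$. The theorem refers to the initialization in which $p_0=0$ and $X_0$ minimizes $C\bullet X$ over $\Delta^n$. These two conditions are implicit in its statement and are invoked in the proofs of [11, Lemmas 3.5 and 3.6]. Remark B.1 shows that neither can be dropped.

**Corollary 3.2** ([11, Theorem 3.2])**.** *Let $p_0=0$. Then HALLaR outputs an $(\epsilon_{\rm p},\epsilon_{\rm c})$-solution within $\mathcal J$ iterations and $\mathcal J\bar{\mathcal P}_\beta$ total HLR iterations. If also $X_0$ minimizes $C\bullet X$ over $\Delta^n$, its total number of ADAP-FISTA calls is at most*

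$$\mathcal J(1+\bar\kappa_\beta)\bar{\mathcal P}_\beta+\frac{C_\sigma\bar{\mathcal F}_\beta\bar\Lambda}{\bar\rho^2}.$$

*Proof.* Here $d_0=\|p_*\|$, so $T\le\mathcal J$, $\Gamma\le\bar{\mathcal G}_\beta$, and $\Lambda\le\bar\Lambda$. Since $\bar{\mathcal F}_\beta\ge3\bar\epsilon$, we have $\bar{\mathcal P}_\beta\ge(2\bar{\mathcal F}_\beta+8L_g)/\bar\epsilon\ge2+8L_g/\bar\epsilon$. The condition on $X_0$ says that $\eta_0=0$, which gives $F\le\bar{\mathcal F}_\beta$. Substitute these inequalities into Theorem 3.1. ∎

### 3.2 Proof of Theorem 3.1

Every HLR call ends, by Proposition 2.2. By (4), the gradient of $\mathcal L_\beta(\cdot\,;p_{t-1})$ at $X_t$ is $C+\mathcal A^*p_t$. The stopping test of HLR thus gives $\operatorname{gap}(C+\mathcal A^*p_t,X_t)\le\bar\epsilon$ for every iteration $t\ge1$. By (3), this is inequality (2).

(a) By (9),

$$(C+\mathcal A^*p_*)\bullet(X_t-X_*)=S_*\bullet X_t+\theta_*(1-\operatorname{tr}X_t)\ge0.\tag{12}$$

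Subtracting this from (2) with $X=X_*$ gives $\langle p_t-p_*,r_t\rangle\le\bar\epsilon\le\beta\epsilon_{\rm p}^2/6$. If iteration $t$ does not stop, then $\|r_t\|>\epsilon_{\rm p}$, and $p_{t-1}=p_t-\beta r_t$ yields

$$\|p_{t-1}-p_*\|^2-\|p_t-p_*\|^2=\beta^2\|r_t\|^2-2\beta\langle p_t-p_*,r_t\rangle>\tfrac23\beta^2\epsilon_{\rm p}^2.\tag{13}$$

Summing over these iterations shows that the method stops and that

$$\tfrac23\beta^2\epsilon_{\rm p}^2\,(T-1)\le d_0^2,\tag{14}$$

with strict inequality if $T\ge2$. This proves the bound on $T$.

The output satisfies the first two conditions in (10) by construction. The left side of the third equals $\operatorname{gap}(C+\mathcal A^*p_T,X_T)$, which is at most $\bar\epsilon\le\epsilon_{\rm c}$.

(b) The subproblems use only the multipliers $p_0,\dots,p_{T-1}$. By (13), these lie within distance $d_0$ of $p_*$, so the number $\Gamma$ in (11) satisfies (5) for all of them. Summing Proposition 2.2 over the subproblems gives both claims, provided that the decreases

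$$\omega_t:=\mathcal L_\beta(X_{t-1};p_{t-1})-\mathcal L_\beta(X_t;p_{t-1})$$

add up to at most $F$. By (1),

$$\omega_t=(C+\mathcal A^*p_{t-1})\bullet(X_{t-1}-X_t)+\frac\beta2\big(\|r_{t-1}\|^2-\|r_t\|^2\big).\tag{15}$$

For $t=1$, the first term is at most $\eta_0$. For $t\ge2$, it is at most $\bar\epsilon$, by (2) at iteration $t-1$ with $X=X_t$. The second term telescopes. Hence

$$\sum_{t=1}^T\omega_t\le\eta_0+(T-1)\bar\epsilon+\frac\beta2\|r_0\|^2\le F,$$

because (14) and $\bar\epsilon\le\beta\epsilon_{\rm p}^2/6$ give $(T-1)\bar\epsilon\le d_0^2/(4\beta)$. ∎

## Appendix A. ADAP-FISTA Method

This appendix proves the two facts about ADAP-FISTA used in Proposition 2.1. The method is that of [14] and [11, Appendix B], written for the case that occurs in HALLaR, where the nonsmooth term is the indicator of $B_1$. Let $\Pi$ denote the projection onto $B_1$.

---

**ADAP-FISTA Method**

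**Input:** a twice continuously differentiable function $\psi$, a point $x_0\in B_1$, and $L_0>\mu>0$.

Let $y_0=x_0$, $A_0=0$, and $\tau_0=1$. For $i=0,1,\dots$:

**1.** Starting with $L_{i+1}=L_i$, compute

$$a_i=\frac{\tau_i+\sqrt{\tau_i^2+4\tau_iA_i(L_{i+1}-\mu)}}{2(L_{i+1}-\mu)},\qquad\tilde x_i=\frac{A_iy_i+a_ix_i}{A_i+a_i},\qquad y_{i+1}=\Pi\Big(\tilde x_i-\frac{\nabla\psi(\tilde x_i)}{L_{i+1}}\Big),$$

doubling $L_{i+1}$ and recomputing until

$$\psi(y_{i+1})\le\ell_\psi(y_{i+1};\tilde x_i)+\tfrac14(1-\chi)L_{i+1}\|y_{i+1}-\tilde x_i\|^2.\tag{16}$$

**2.** Let $A_{i+1}=A_i+a_i$, $\tau_{i+1}=\tau_i+\mu a_i$, $s_{i+1}=(L_{i+1}-\mu)(\tilde x_i-y_{i+1})$, and

$$x_{i+1}=(\mu a_iy_{i+1}+\tau_ix_i-a_is_{i+1})/\tau_{i+1}.$$

**3.** Stop with failure unless

$$\chi A_{i+1}L_{i+1}\|y_{i+1}-\tilde x_i\|^2\le\|y_{i+1}-x_0\|^2.\tag{17}$$

**4.** Let $v_{i+1}=\nabla\psi(y_{i+1})-\nabla\psi(\tilde x_i)+L_{i+1}(\tilde x_i-y_{i+1})$. If $\|v_{i+1}\|\le\sigma\|y_{i+1}-x_0\|$, return $(y_{i+1},v_{i+1},L_{i+1})$.

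---

**Proposition A.1.** *(a) ADAP-FISTA stops after finitely many steps.*

*(b) Suppose that*

$$\psi(u)\ge\ell_\psi(u;x)+\frac\mu2\|u-x\|^2\qquad\forall u\in B_1,\ x\in B_3.\tag{18}$$

*Then the method does not fail, and its output $(y,v,L)$ satisfies $\psi(x_0)-\psi(y)\ge\langle v,x_0-y\rangle$.*

*Proof.* (a) Put $c_i=(L_{i+1}-\mu)a_i$. The sequences $\tau_i$, $A_i$, and $L_i$ are nondecreasing, so the formula for $a_i$ gives $1\le\tau_i\le c_i\le c_{i+1}$. It also gives $c_ia_i=\tau_i(A_i+a_i)$, and hence $c_i(\tilde x_i-y_i)=\tau_i(x_i-y_i)$. Using this identity at $i+1$, then step 2, and then the identity at $i$, we obtain

$$\begin{aligned}c_{i+1}(\tilde x_{i+1}-y_{i+1})&=\tau_{i+1}(x_{i+1}-y_{i+1})\\&=\tau_i(x_i-y_{i+1})-c_i(\tilde x_i-y_{i+1})=(c_i-\tau_i)(y_{i+1}-y_i).\end{aligned}$$

Thus $\|\tilde x_{i+1}-y_{i+1}\|\le\|y_{i+1}-y_i\|\le2$, and this holds for every trial value of $L_{i+2}$. As $\tilde x_0=x_0$, all trial points $\tilde x_i$ lie in $B_3$.

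On $B_3$, the gradient of $\psi$ has some Lipschitz constant $\bar L$, so (16) holds whenever $L_{i+1}\ge2\bar L/(1-\chi)$. Hence only finitely many doublings occur, and the $L_i$ have an upper bound $\hat L$. Then $a_i\ge1/\hat L$ and $A_i\ge i/\hat L$. Whenever (17) holds,

$$\|v_{i+1}\|\le(\bar L+\hat L)\|y_{i+1}-\tilde x_i\|\le\frac{\bar L+\hat L}{\sqrt{\chi A_{i+1}L_0}}\,\|y_{i+1}-x_0\|.$$

The last coefficient is below $\sigma$ for large $i$, so the method stops in step 3 or step 4.

(b) Fix $i$, and abbreviate $y=y_{i+1}$, $L=L_{i+1}$, $s=s_{i+1}$, and $e=\|y-\tilde x_i\|^2$. Since $y$ is a projection,

$$\langle\nabla\psi(\tilde x_i),u-y\rangle\ge L\langle\tilde x_i-y,u-y\rangle\qquad\forall u\in B_1.\tag{19}$$

Combine (19), (18) at $x=\tilde x_i$, and (16) with $1/4$ weakened to $1/2$. For $u\in B_1$ this gives

$$\begin{aligned}\psi(u)-\psi(y)&\ge L\langle\tilde x_i-y,u-y\rangle+\frac\mu2\|u-\tilde x_i\|^2-\frac{(1-\chi)Le}{2}\\&=\langle s,u-\tilde x_i\rangle+\frac{\|s\|^2}{2(L-\mu)}+\frac\mu2\|u-y\|^2+\frac{\chi Le}{2}.\end{aligned}$$

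Let $w\in B_1$. Add $A_i$ times this inequality at $u=y_i$ to $a_i$ times it at $u=w$, and discard the term in $\|y_i-y\|^2$. Since $A_iy_i+a_iw-A_{i+1}\tilde x_i=a_i(w-x_i)$ and $A_{i+1}/(L-\mu)=a_i^2/\tau_i$, completing the square gives

$$\begin{aligned}&A_i\psi(y_i)+a_i\psi(w)-A_{i+1}\psi(y)+\frac{\tau_i}2\|w-x_i\|^2-\frac\chi2A_{i+1}Le\\&\qquad\ge\frac{\tau_i}2\Big\|w-x_i+\frac{a_i}{\tau_i}s\Big\|^2+\frac{\mu a_i}2\|w-y\|^2\ \ge\ \frac{\tau_{i+1}}2\|w-x_{i+1}\|^2.\end{aligned}$$

The last step uses the convexity of $\|\cdot\|^2$ and the definition of $x_{i+1}$. In terms of $E_i(w):=A_i[\psi(y_i)-\psi(w)]+\frac{\tau_i}2\|w-x_i\|^2$, this inequality and its versions for earlier indices say that

$$E_{i+1}(w)+\frac\chi2A_{i+1}Le\le E_i(w)\le\dots\le E_0(w)=\frac12\|w-x_0\|^2.$$

Take $w=y$. Then $E_{i+1}(w)\ge0$, and (17) follows. So the method never fails. Finally, (18) at $x=y$ and (19), both with $u=x_0$, give

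$$\psi(x_0)-\psi(y)\ge\langle\nabla\psi(y),x_0-y\rangle\ge\langle v_{i+1},x_0-y\rangle.\qquad∎$$

## Appendix B. Complements

**Remark B.1** (the initialization in Corollary 3.2 is needed)**.** Both examples have $n=m=1$.

First take $C=0$, $\mathcal AX=X$, $b=1/2$, $\beta=1$, and $\epsilon_{\rm p}=1/4$. At termination $X_T\ge1/4$, so (2) with $X=0$ gives $p_T\le4\bar\epsilon$. Each update moves the multiplier by at most $1/2$. Hence $T\ge2(p_0-4\bar\epsilon)$, and no bound independent of $p_0$ is possible.

Next take $C=U_0=\bar\rho=1$, $\mathcal A=0$, $b=p_0=p_*=0$, and $\lambda_0\le1/8$. Then $\tilde g(U)=U^2$, and the last bound of the corollary equals $13+3C_\sigma\bar\epsilon/\lambda_0$. By (7), an accepted step $D$ satisfies $(\frac12-\sigma)D^2\le2\lambda_0|D|$. By (19), $R_j-2W_j$ is normal to $[-1,1]$ at $W_j$, so stopping requires $|W_j|\le1/2$. At least $(1-2\sigma)/(8\lambda_0)$ calls are therefore made. This exceeds the bound when $\lambda_0$ and $\epsilon_{\rm c}$ are small.

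**Remark B.2** (a sharper outer bound)**.** Combining the two uses of (2) improves Theorem 3.1(a) to

$$T\le\max\left\{1,\left\lceil\sqrt{3/2}\;\frac{d_0}{\beta\epsilon_{\rm p}}\right\rceil\right\}.$$

This is the order known for the exact proximal point method; see Güler [6].

To prove it, assume $M:=T-1\ge1$ and let $\delta_t:=(C+\mathcal A^*p_t)\bullet(X_*-X_t)$. By (2) and (12), $-\bar\epsilon\le\delta_t\le-\langle p_t-p_*,r_t\rangle$. For $1\le t<M$, inequality (2) with $X=X_{t+1}$ gives

$$\delta_t-\delta_{t+1}=\beta\|r_{t+1}\|^2-(C+\mathcal A^*p_t)\bullet(X_t-X_{t+1})\ge\tfrac56\beta\epsilon_{\rm p}^2.$$

Hence $\delta_t\ge\frac56(M-t)\beta\epsilon_{\rm p}^2-\bar\epsilon$ for $1\le t\le M$. The lower bound in (13) thus improves to $[\frac23+\frac53(M-t)]\beta^2\epsilon_{\rm p}^2$. Summing over $t$ yields $d_0^2>\frac23M^2\beta^2\epsilon_{\rm p}^2$, which proves the claim.
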